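# The Cost of Separating Labeled and Relational Reasoning in a Family of Tense Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The labeled natural deduction systems of Viganò and Volpe for linear time keep labeled and relational formulas in separate languages. We prove that this separation makes derivations exponentially larger, even when arbitrary detours are allowed. For the tense logic $Kl$, extended by any relational axioms that have an infinite model, we show this for derivations from assumptions, by relating their length to monotone circuit size. For the system with a next-time operator and no induction rule, we give theorems of size $O(n)$ whose proofs have size at least $2^{n/3}$. With the induction rule, we again obtain an exponential bound for derivations from assumptions. All these examples have derivations of polynomial size, with the same rules, once the two languages may be mixed. For theorems of $Kl$ itself we obtain a conditional superpolynomial gap.

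## 1 Introduction

Labeled natural deduction presents a modal or temporal logic as two cooperating calculi. One handles *labeled formulas (lwffs)* $x:A$, which say that $A$ holds at the world $x$. The other handles *relational formulas (rwffs)*, such as $x<y$, which describe the frame. This division makes the approach modular, since one passes from a logic to its extensions by changing only the relational calculus [15].

Linear time needs a strong relational calculus. Viganò and Volpe [16] use the full first-order language of order, together with a *universal falsum* that carries contradictions from either sub-system to the other. The two languages nevertheless remain apart. There is no formula that says "if $x<y$ then $y:A$", or "if $x:A$ then $y:A$". By the completeness theorem of [16] for $Kl$, such formulas would yield no new consequences in the original languages. They could, however, serve as lemmas.

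In this paper, we ask how much larger derivations become because these lemmas cannot be stated. We do not restrict derivations to normal form. The systems therefore contain classical Frege systems, for which no superpolynomial lower bound is known. Our bounds come instead from the interface between the sub-systems, and they allow every rwff valid on the intended frames as an axiom.

Our contributions are organized as follows. Section 2 recalls the systems and defines their *mixed* versions, and Section 3 gives a local form of soundness.

In Section 4, we consider $Kl$ with any relational axioms that have an infinite model. We associate a set of quantifier-free assumptions with each monotone separation problem. When all valid lwffs and rwffs are axioms, the number of steps needed to refute this set is polynomially related, in both directions, to the monotone circuit size of the problem. This yields an exponential gap between the separated and the mixed system. For theorems of $Kl$, we show that the gap is superpolynomial unless extended Frege simulates the quantified propositional calculus.

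In Section 5, we add the next-time operator. Without induction, we prove an unconditional exponential gap in the size of proofs of theorems. With induction, we prove one for derivations from assumptions. Section 6 discusses related work and open questions. The longer proofs are given in an appendix.

## 2 Separated and mixed systems for $Kl$

### 2.1 Syntax and semantics

**Definition 1.** *Tense formulas* $A$ and *rwffs* $\rho$ are given by
$$A ::= p \mid \bot \mid A\supset A \mid \mathsf G A \mid \mathsf H A, \qquad \rho ::= x<y \mid x=y \mid \emptyset \mid \rho\sqsupset\rho \mid \forall x.\,\rho ,$$
where $x,y$ range over an infinite set of labels. An *lwff* has the form $x:A$. A *context* is a set of lwffs and rwffs. *Mixed formulas* are obtained by closing the lwffs and rwffs together under $\sqsupset$ and $\forall$.

We use the abbreviations ${\sim},\wedge,\vee,\leftrightarrow,\mathsf F$ in tense formulas, and $\neg,\sqcap,\sqcup,\Leftrightarrow,\exists,\le$ in relational and mixed ones.

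A *frame* is a non-empty strict linear order $(W,<)$. A *model* also assigns to each world a *color*, that is, a truth assignment to the propositional variables. An *interpretation* $\lambda$ maps labels to worlds. The formula $\mathsf GA$ ($\mathsf HA$) holds at a world when $A$ holds at all later (earlier) worlds. Both $\bot$ and $\emptyset$ are false, and quantifiers range over worlds. Throughout, $T$ is a set of closed rwffs, and a *model of $T$* is a frame that satisfies them.

### 2.2 The rules

We write $[\psi]\,\varphi$ for a premise $\varphi$ above which the assumption $\psi$ may be discharged. The system $\mathcal N(T)$ has the labeled rules
$$\frac{[x:{\sim}A]\ y:\bot}{x:A}\,RAA_\bot\quad \frac{[x:A]\ x:B}{x:A\supset B}\,{\supset}I\quad \frac{x:A\supset B\quad x:A}{x:B}\,{\supset}E\quad \frac{[x<y]\ y:A}{x:\mathsf GA}\,\mathsf GI\quad \frac{x:\mathsf GA\quad x<y}{y:A}\,\mathsf GE$$
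and the mirror images $\mathsf HI,\mathsf HE$ of the last two. It has the relational rules
$$\frac{[\neg\rho]\ \emptyset}{\rho}\,RAA_\emptyset\quad \frac{[\rho_1]\ \rho_2}{\rho_1\sqsupset\rho_2}\,{\sqsupset}I\quad \frac{\rho_1\sqsupset\rho_2\quad\rho_1}{\rho_2}\,{\sqsupset}E\quad \frac{\rho}{\forall x.\,\rho}\,\forall I\quad \frac{\forall x.\,\rho}{\rho[y/x]}\,\forall E$$
and the general rules
$$\frac{\varphi\quad x=y}{\varphi[y/x]}\,mon\qquad \frac{x:\bot}{\emptyset}\,uf1\qquad \frac{\emptyset}{x:\bot}\,uf2 .$$
Its axioms are reflexivity of $=$, the axioms of strict linear order, and the members of $T$.

The *eigenlabel* of $\mathsf GI$ and $\mathsf HI$ is $y$, which must differ from $x$; that of $\forall I$ is $x$. An eigenlabel may not be free in an assumption that remains open. Substitutions avoid capture, and $mon$ may replace any selection of free occurrences. For empty $T$ we write $\mathcal N(Kl)$. This is the base system of [16], and its extensions there for endpoints, unboundedness, density and discreteness all have the form $\mathcal N(T)$.

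**Definition 2.** The *mixed system* $\mathcal N^{\rm mix}(T)$ has the rules and axioms of $\mathcal N(T)$, with the relational rules and $mon$ applicable to all mixed formulas.

The system $\mathcal N^+(T)$ keeps the languages separate. It extends $\mathcal N(T)$ by taking as an axiom every lwff or rwff that is true in all models of $T$, under all colorings and interpretations.

Derivations are trees. The *length* of a derivation is its number of nodes. Its *size* is its number of symbols, where a label or variable counts as one symbol. A *proof* is a derivation without open assumptions. A *refutation* of a context is a derivation of $\emptyset$ whose open assumptions lie in the context.

**Remark 3.** In each of these systems, we can introduce a lemma, distinguish cases on a formula, or eliminate $\exists$, at a cost of $O(1)$ nodes and without copying sub-derivations. The formulas involved need not be of the same sort: one assumes the negation of the goal, moves the resulting falsum with $uf1$ and $uf2$, and ends with reductio. In particular, a lemma is derived only once, however often it is used.

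In the mixed system, $x:A\supset B$ is interderivable with $x:A\sqsupset x:B$ in $O(1)$ steps. Classical Frege proofs [5], with mixed formulas substituted for their variables, can be reproduced in polynomial size by treating each line as a lemma.

## 3 Annotated derivations

The usual soundness proof considers all values of an eigenlabel. We fix one value for each rule application, so that a short derivation inspects few worlds.

**Definition 4.** A *reading* on a frame assigns a truth value to each tense formula at each world, and obeys the usual clauses for $\bot$, $\supset$, $\mathsf G$ and $\mathsf H$. Every model gives a reading.

An *annotation* of a derivation assigns an interpretation to each node. Each premise has the interpretation of its conclusion, except that the eigenlabels of the rule may be reinterpreted. Given a reading, a node is *true* if its formula is true under its interpretation.

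The *hypotheses* of a premise are the formulas that the rule permits to be discharged above it, evaluated under the interpretation of that premise. A rule application is *correct* if its conclusion is true, or if some premise is false while all the hypotheses of that premise are true. Axioms count as rules without premises.

**Lemma 5.** *Fix a reading on a model of $T$ and an annotated derivation.*

1. *A discharged leaf interprets its free labels as the corresponding hypothesis does. An open leaf interprets them as the root does.*
2. *Every application of a rule of $\mathcal N(T)$ other than $\forall I,\mathsf GI,\mathsf HI$ is correct. An application of one of these three is correct if its conclusion is true or its eigenlabel is sent to a counterexample to the conclusion.*
3. *If all applications are correct and all open leaves are true, then the root is true.*

*Proof.* For (1), a label that is free in an assumption is not an eigenlabel while that assumption remains open. Claim (2) follows by inspection of the rules.

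For (3), we show by induction that a node is true if all leaves that are open at it are true. Suppose the node is false. Then some premise is false and has true hypotheses. Each leaf open at that premise is either open at the conclusion or, by (1), has the value of a hypothesis. All these leaves are true, which contradicts the induction hypothesis. ∎

Claims (1) and (3) also hold, with the same proof, for the further axioms and rules used below.

## 4 The cost of separation for $Kl$ and its extensions

### 4.1 Derivations from assumptions

**Definition 6.** Let $\alpha(\bar p,\bar r)$ and $\beta(\bar p,\bar q)$ be satisfiable Boolean formulas that share only the variables $\bar p=p_1,\dots,p_n$. Let $U,V\subseteq\{0,1\}^n$ consist of the values of $\bar p$ that extend to satisfying assignments of $\alpha$ and $\beta$, respectively. We call $(\alpha,\beta)$ a *monotone pair* if there are no $a\in U$ and $b\in V$ with $a\le b$ coordinatewise.

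For such a pair, $\mathrm{mc}(\alpha,\beta)$ is the least number of nodes in a circuit of binary $\wedge$- and $\vee$-gates that outputs $1$ on $U$ and $0$ on $V$. The context $K(\alpha,\beta)$ consists of the lwffs
$$y_1:p_1,\quad\dots,\quad y_n:p_n,\qquad z:p_1\wedge\dots\wedge p_n,\qquad x:\beta$$
and of the rwff $\hat\alpha$ obtained from $\alpha$ by replacing each $p_j$ with $x=y_j$ and each $r_i$ with $x=v_i$.

This context is refutable in $\mathcal N(Kl)$ by distinguishing all cases on its atoms, because $x=y_j$ yields $x:p_j$.

**Theorem 7.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $T$ have an infinite model, let $(\alpha,\beta)$ be a monotone pair, and let $\ell$ be the least length of a refutation of $K(\alpha,\beta)$ in $\mathcal N^+(T)$. Then*
$$c_1\,\mathrm{mc}(\alpha,\beta)^{1/\log_2 3}\ \le\ \ell\ \le\ c_2\,\mathrm{mc}(\alpha,\beta).$$

*Proof (sketch; see Appendix A.1).* For the lower bound, we let $a\in U$ determine the positions of the labels and $b\in V$ the color of a single world. Each formula then depends on at most one bit of information about $b$. This lets us turn the refutation into a circuit. For the upper bound, we use relational quantifiers to name one world for each gate. It is $x$ if the gate evaluates to $1$ on the equalities $x=y_j$, and $z$ otherwise. ∎

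Since $\mathcal N^+(T)$ supplies all valid formulas of either sort, the theorem measures the work of combining the two sorts. It places no bound on the size of the formulas used.

**Corollary 8.** *There are quantifier-free contexts $K_m$ of size $m^{O(1)}$, refutable in $\mathcal N(Kl)$, such that:*

1. *$K_m$ has a refutation of size $m^{O(1)}$ in $\mathcal N^{\rm mix}(Kl)$;*
2. *if $T$ has an infinite model, every refutation of $K_m$ in $\mathcal N(T)$, or even in $\mathcal N^+(T)$, has length $2^{\Omega((m/\log m)^{1/3})}$.*

*Proof.* Let $m$ be large and $k=\lfloor\frac18(m/\log m)^{2/3}\rfloor$. Let $s\ne t$ range over $m$ vertices, $i\neq i'$ over $1,\dots,k$, and $l$ over $1,\dots,k-1$. Take one variable $p_{st}$ for each unordered pair of vertices. Let $\alpha$ be the conjunction of all formulas
$$\textstyle\bigvee_s r_{is},\qquad {\sim}(r_{is}\wedge r_{i's}),\qquad r_{is}\wedge r_{i't}\supset p_{st},$$
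and $\beta$ the conjunction of all formulas
$$\textstyle\bigvee_l q_{sl},\qquad q_{sl}\wedge q_{tl}\supset{\sim}p_{st}.$$
Then $U$ consists of the graphs with a $k$-clique and $V$ of the $(k-1)$-colorable graphs. Monotone circuits that separate these sets have size $2^{\Omega((m/\log m)^{1/3})}$ [1, 14]. With $K_m=K(\alpha,\beta)$, claim (2) follows from Theorem 7.

For (1), consider the mixed formulas
$$\theta_{il}\ =\ \textstyle\bigsqcup_s\,(x=v_{is}\ \sqcap\ x:q_{sl}).$$
Each disjunction $\bigsqcup_l\theta_{il}$ follows from $K_m$ by cases on $s$ and $l$. Each $\neg(\theta_{il}\sqcap\theta_{i'l})$ follows by cases on two vertices. Equal vertices contradict $\hat\alpha$. For distinct vertices $s,t$, the formula $\hat\alpha$ gives $x=y_{st}$, hence $x:p_{st}$, which contradicts $x:\beta$.

We have thus derived, in polynomial size, that the $\theta_{il}$ violate the pigeonhole principle for $k$ pigeons and $k-1$ holes. That principle has Frege proofs of polynomial size [3], and Remark 3 applies. ∎

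### 4.2 Theorems

For proofs without assumptions in $\mathcal N(Kl)$, our result is conditional. Recall that extended Frege [5] is a Frege system with abbreviations, and that the *quantified propositional calculus* [13] is the sequent calculus, with cut, for quantified Boolean formulas. Whether the former simulates the latter is a well-known open problem.

**Theorem 9.** *Suppose that every lwff with a proof of size $s$ in $\mathcal N^{\rm mix}(Kl)$ has a proof of size $s^{O(1)}$ in $\mathcal N(Kl)$. Then every propositional tautology with a proof of size $s$ in the quantified propositional calculus has an extended Frege proof of size $s^{O(1)}$.*

*Proof (sketch; see Appendix A.2).* If $q$ is true at one world and false at another, the mixed system can use $u:q$ as a quantifiable Boolean variable. A separated proof from the same hypothesis can be evaluated by Boolean circuits. ∎

## 5 From $Kl$ to $LTL$

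Let $x\lhd y$ abbreviate the rwff saying that $y$ is the immediate successor of $x$. Let $T_0$ consist of the axioms of right-seriality and right-discreteness, which together say $\forall x.\exists y.\,x\lhd y$. For $T\supseteq T_0$, the system $\mathcal N_{\mathsf X}(T)$ extends $\mathcal N(T)$ with an operator $\mathsf X$ and the rules
$$\frac{[x\lhd y]\ y:A}{x:\mathsf XA}\,\mathsf XI\quad(y\text{ an eigenlabel other than }x)\qquad\qquad\frac{x:\mathsf XA\quad x\lhd y}{y:A}\,\mathsf XE .$$
Its mixed version is $\mathcal N_{\mathsf X}^{\rm mix}(T)$. We call $T\supseteq T_0$ *standard* if it is true in $(\mathbb Z,<)$. When $\mathsf H$ is omitted from the language, we also allow $T$ to be true in $(\mathbb N,<)$ instead.

**MTL: no induction.** The system $\mathcal N_{\mathsf X}(T_0)$ is the system $\mathcal N(K_{MTL})$ of [16], for what is there called Medium Temporal Logic. Let $S_n$ be the formula
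$$(c_0\supset\mathsf Xc_0)\ \wedge\ {\sim}c_n\ \wedge\ \bigwedge_{i<n}\Big(\big(c_{i+1}\leftrightarrow (c_i\wedge b_i)\big)\wedge\big(\mathsf Xb_i\leftrightarrow{\sim}(b_i\leftrightarrow c_i)\big)\Big).$$
It describes a binary counter with bits $b_i$ and carries $c_i$. The counter runs while $c_0$ holds, never stops once started, and never overflows. Such a counter cannot start, as expressed by
$$C_n\ =\ \mathsf GS_n\supset\mathsf G{\sim}c_0 .$$

**Theorem 10.** *For $n\ge1$, the lwff $x:C_n$ has size $O(n)$ and is a theorem of $\mathcal N_{\mathsf X}(T_0)$. Moreover:*

1. *it has a proof of size $n^{O(1)}$ in $\mathcal N^{\rm mix}_{\mathsf X}(T_0)$;*
2. *if $T$ is standard, every proof of it in $\mathcal N_{\mathsf X}(T)$ has size at least $2^{n/3}$, even if all instances of propositional tautologies are added as axioms.*

*Proof (sketch; see Appendix A.3).* For each $t<2^n-1$, we construct a reading in which the counter stops at the value $t$, although the $\mathsf X$-formulas there claim that it continues. This reading falsifies $C_n$. A small proof cannot distinguish many values of $t$ by its $\mathsf G$- and $\mathsf H$-formulas. One annotation therefore serves a long interval of values, and for one of them no $\mathsf X$-rule is applied where the counter stops. ∎

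**LTL: the induction rule.** To reach $LTL$, one adds the following rule, with distinct eigenlabels $x',x''$ other than $x,y$:
$$\frac{x:A\qquad x<y\qquad [x\le x']\,[x'\lhd x'']\,[x':A]\ x'':A}{y:A}\,ind .$$
(The version displayed in [16] has $x<x'$. With a strict order, soundness requires $x\le x'$.)

Following the abbreviation technique of [6], we define rwffs $d_k(x,y)$ of size $O(k)$ that express $y=x+2^k$. Let $d_0(x,y)$ be $x\lhd y$, and let $d_{k+1}(x,y)$ be
$$\exists w.\forall u.\forall v.\ \big((u=x\sqcap v=w)\sqcup(u=w\sqcap v=y)\big)\sqsupset d_k(u,v),$$
with new bound labels at each level. Let $P_n$ be the context
$$z:\mathsf G(p\supset\mathsf X\mathsf Xp),\qquad z<x,\qquad x:p,\qquad d_n(x,y),\qquad y:{\sim}p .$$

**Theorem 11.** *For $n\geq1$, the context $P_n$ has size $O(n)$ and is refutable in $\mathcal N_{\mathsf X}(T_0)$. Moreover:*

1. *it has a refutation of size $O(n^2)$ in $\mathcal N^{\rm mix}_{\mathsf X}(T_0)$;*
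2. *if $T$ is standard, every refutation of it in $\mathcal N_{\mathsf X}(T)+ind$ contains at least $2^n$ applications of $\mathsf XI$, $\mathsf XE$ and $ind$ in total.*

The proof is in Appendix A.4.

## 6 Conclusions

The separation of the two sub-systems, and the need for a universal falsum, were studied in [15, 16] with respect to completeness and normalization. We have shown that the universal falsum does not give these systems the efficiency of a mixed language. The idea of combining labeled statements by connectives is that of hybrid logic [2]. Translations between labeled and display calculi for tense logics are studied in [4], for calculi whose relational formulas are atomic.

The closest earlier lower bounds for modal calculi with cut are those of Hrubeš [9], which Jeřábek [10] extended to all transitive logics of unbounded branching. For bounded branching, the results of [11] are conditional. For standard logics of bounded width, including $K4.3$, extended Frege is equivalent in a suitable sense to its classical counterpart [10]. These results thus give no unconditional bound for linear time. To our knowledge, Theorem 10 is the first exponential lower bound for theorems of a linear-time logic in a calculus with unrestricted cut. Unlike the bounds of [9, 10] and our Theorems 7 and 11, it counts symbols rather than steps.

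The lower bound in Theorem 7 is a form of monotone feasible interpolation [12, 14]. In Lemma 13, the idea of copying only the circuit of the smaller subtree is taken from Gläser and Pfetsch [7], who obtain monotone real circuits of quasi-polynomial size from branch-and-bound trees. Our queries are more special, and give Boolean circuits of polynomial size. Lemma 15 is in the spirit of Gottlob's analysis of tree-shaped oracle queries [8].

We have not obtained an unconditional gap for theorems of $Kl$, or for theorems in the presence of $ind$. These two cases remain open.

## A Proofs

### A.1 Refutations and monotone circuits

Let $T$ and $(\alpha,\beta)$ be as in Theorem 7, and let $\pi$ be a refutation of $K(\alpha,\beta)$ of length $\ell$ in $\mathcal N^+(T)$. We consider only the variables that occur in $\pi$ or in the context, so there are finitely many colors.

By compactness, $T$ has a model $W$ that contains an increasing sequence $(w_k)_{k\in\mathbb Z}$. Let $I$ be the convex hull of this sequence. Color the $w_k$ periodically, using every color, so that all variables are true at $w_1$. Color the remaining worlds arbitrarily. For each $b\in V$, obtain a model $\mathcal M_b$ by recoloring $w_0$ with an assignment that satisfies $\beta$ and gives $\bar p$ the value $b$.

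**Lemma 12.** *The truth of a tense formula at a world other than $w_0$ does not depend on $b$. If $\mathsf GA$ or $\mathsf HA$ is false at a world in some $\mathcal M_b$, then a single world is a counterexample to it in every $\mathcal M_b$.*

*Proof.* Relate $(\mathcal M_b,w)$ to $(\mathcal M_{b'},w')$ if the two worlds have the same color and either $w=w'$ or $w,w'\in I$. Suppose they are related and $w<u$. We find $u'>w'$, with $u'\ne w_0$, such that $(\mathcal M_b,u)$ is related to $(\mathcal M_{b'},u')$.

- If $u\notin I$, take $u'=u$. Then $u'>w'$, because either $w=w'$ or $u$ lies above all of $I$.
- If $u\in I$, then $w'$ lies below all $w_k$ with $k$ large. Take such a $w_k$, with $k>0$, that has the color of $u$ in $\mathcal M_b$.

The same argument applies to the past, and the relation is symmetric. By induction on formulas, related worlds satisfy the same formulas. This gives the first claim.

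Taking $b'=b$ and $w'=w$ above, we can replace any counterexample by one different from $w_0$. The second claim now follows from the first. ∎

A *simple condition* on $U\times V$ is given by a map $\tau:U\to\{0,*,1\}$ and a set $B\subseteq V$. It holds at $(a,b)$ if $\tau(a)=1$, or if $\tau(a)=*$ and $b\in B$. Its negation is the simple condition obtained by exchanging $0$ and $1$ and complementing $B$.

A *search tree* is a finite binary tree with two properties:

- The two edges leaving an inner node carry a simple condition and its negation.
- For each leaf, there are an index $j$ and at most three conditions on its branch that together imply $a_j=1$ and $b_j=0$. The implication may hold vacuously.

**Lemma 13.** *If there is a search tree with $L$ leaves, then $\mathrm{mc}(\alpha,\beta)=O(L^{\gamma})$, where $\gamma=\log_23$.*

*Proof.* Let $\sigma$ be a node reached by the conditions $(\tau_1,B_1),\dots,(\tau_d,B_d)$. Put
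$$U_\sigma=\{a\in U:\tau_i(a)\ne0\text{ for all }i\}.$$
Extend each $a\in U_\sigma$ to a vector $a^\sigma$ by $d$ bits, the $i$th of which is $1$ iff $\tau_i(a)=*$. Extend each $b\in V$ to $b^\sigma$ by $d$ bits, the $i$th of which is $1$ iff $b\in B_i$. We construct a monotone circuit, with constants allowed, that accepts all $a^\sigma$ and rejects all $b^\sigma$.

Suppose $\sigma$ is a leaf, and let $a\in U_\sigma$ and $b\in V$. If the selected conditions all hold, then $a_j=1$ and $b_j=0$. If the condition $(\tau_i,B_i)$ fails, then $\tau_i(a)=*$ and $b\notin B_i$. Hence $a^\sigma\not\le b^\sigma$ on a fixed set of at most four coordinates. We take the monotone function that accepts a vector iff it dominates some $a^\sigma$ on these coordinates. It has a circuit with at most $c$ gates, for an absolute constant $c$.

Suppose $\sigma$ is an inner node. Let its subtrees have $L_1\ge L_2$ leaves and circuits $E_1,E_2$, and let $(\tau,B)$ be the condition leading to the first. Displaying only the last input of each circuit, put
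$$E\ =\ E_1\big(E_2(1)\big)\vee E_2(0).$$
The induction hypothesis gives the middle column below, and monotonicity gives the last.

| input | known values | value of $E$ |
|---|---|---|
| $a^\sigma$ with $\tau(a)=1$ | $E_1(0)=1$ | $1$ |
| $a^\sigma$ with $\tau(a)=0$ | $E_2(0)=1$ | $1$ |
| $a^\sigma$ with $\tau(a)=*$ | $E_1(1)=E_2(1)=1$ | $1$ |
| $b^\sigma$ with $b\in B$ | $E_1(1)=E_2(0)=0$ | $0$ |
| $b^\sigma$ with $b\notin B$ | $E_1(0)=E_2(1)=0$ | $0$ |

The numbers of gates satisfy $g+1\le(g_1+1)+2(g_2+1)$. We also have $L_1^\gamma+2L_2^\gamma\le(L_1+L_2)^\gamma$, since $(\xi+1)^\gamma-\xi^\gamma$ is increasing and equals $2$ at $\xi=1$. By induction, $g+1\le(c+1)L^\gamma$ at the root.

The circuit at the root separates $U$ from $V$. Both sets are non-empty, so its constants can be eliminated. It then has at most $3g+1$ nodes. ∎

*Proof of Theorem 7, lower bound.* For each $a\in U$, choose $\bar e$ with $\alpha(a,\bar e)=1$, and annotate $\pi$ as follows. At the root, send $x$ to $w_0$ and $z$ to $w_1$. Send $y_j$ to $w_0$ if $a_j=1$ and to $w_1$ otherwise. Treat $v_i$ in the same way according to $e_i$. Going upwards, send the eigenlabel of each $\forall I$, $\mathsf GI$ or $\mathsf HI$ with a false conclusion to a counterexample.

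By Lemma 12, and because rwffs do not depend on colors, these choices can be made independently of $b$. For every $(a,b)$, all applications are then correct in $\mathcal M_b$, by Lemma 5 and the validity of the added axioms. The only false members of the context are the $y_j:p_j$ with $a_j=1$ and $b_j=0$.

The truth of a node or hypothesis is a simple condition on $(a,b)$. For an rwff, it depends on $a$ alone. For $u:A$, let $B$ be the set of $b$ such that $A$ holds at $w_0$ in $\mathcal M_b$. Put $\tau(a)=*$ if the annotation for $a$ sends $u$ to $w_0$ at this node. Otherwise let $\tau(a)$ be the truth value of the node, which is independent of $b$ by Lemma 12.

We now build a search tree by querying these conditions. We start at the root of $\pi$, which is always false. At a node known to be false, we proceed as follows.

- *A rule that permits no discharge.* Query its at most two premises in turn, and move to the first false one. If there is none, stop: at most three answers contradict correctness.
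- *A rule that permits a discharge.* It has one premise and one hypothesis. Query the hypothesis and, if it is true, the premise. If the premise is then false, move to it. In the other two cases, stop: at most two answers contradict correctness.
- *A discharged leaf.* Stop. Its hypothesis was answered true earlier, so two answers contradict Lemma 5(1).
- *An open leaf.* Stop. The answer that it is false is either impossible or implies $a_j=1$ and $b_j=0$ for a fixed $j$.

Each node of $\pi$ is reached by one branch and contributes at most two leaves. Lemma 13 gives $\mathrm{mc}(\alpha,\beta)=O(\ell^\gamma)$. ∎

*Proof of Theorem 7, upper bound.* Take a separating circuit with $\mathrm{mc}(\alpha,\beta)$ nodes. For each node $g$, let $A_g$ be the formula obtained by unfolding the circuit at $g$. Let $\rho_g$ be the corresponding rwff, with $x=y_j$ in place of $p_j$. Choose a new label $u_g$, and put
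$$\delta_g\ =\ (\rho_g\sqsupset u_g=x)\ \sqcap\ (\neg\rho_g\sqsupset u_g=z).$$

We process the nodes from the inputs to the output. At $g$, we open the assumption $\delta_g$ by eliminating the axiom $\exists u_g.\,\delta_g$, and then prove the lemma $u_g:A_g$. Once this is done, $mon$ gives:

$(\dagger)$ from $\rho_g$, one derives $x:A_g$ in $O(1)$ steps.

The lemma is proved by cases on $\rho_g$. If $\neg\rho_g$, then $u_g=z$. We obtain $z:A_g$ from the context and the axiom $z:p_1\wedge\dots\wedge p_n\supset A_g$. If $\rho_g$, then $u_g=x$, and it suffices to derive $x:A_g$:

- if $g$ is the input $p_j$, apply $mon$ to $y_j:p_j$;
- if $g=h\wedge h'$, apply $(\dagger)$ to both $h$ and $h'$;
- if $g=h\vee h'$, apply $(\dagger)$ in each of the cases $\rho_h$ and $\rho_{h'}$.

For the output $o$, both $\hat\alpha\sqsupset\rho_o$ and $x:\beta\supset{\sim}A_o$ are valid, and hence axioms. With $(\dagger)$ they yield a contradiction. By Remark 3, each node of the circuit costs $O(1)$ nodes of the refutation. ∎

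### A.2 Theorems of $Kl$

*Proof of Theorem 9.* Let the tautology $A$ have a proof of size $s$ in the quantified propositional calculus. Take a new variable $q$, and put $A'=\mathsf Fq\supset(\mathsf F{\sim}q\supset A)$.

*Step 1: $x:A'$ has a mixed proof of size $s^{O(1)}$.* From $x:\mathsf Fq$ and $x:\mathsf F{\sim}q$ we derive $\exists u.\,u:q$ and $\exists u.\,\neg(u:q)$. For any mixed $\varphi$ in which $u$ is not free, cases on $\varphi$ then give, in $O(1)$ steps,
$$\exists u.\,(u:q\Leftrightarrow\varphi).\tag{$\ddagger$}$$

Translate each Boolean variable $r$ as $u_r:q$, and each quantifier on $r$ as a quantifier on $u_r$. Translate each sequent as the universal closure of the corresponding implication. We derive the translated sequents in order, as lemmas.

The structural, propositional and eigenvariable rules become ordinary first-order inferences. In the two remaining rules, a quantified variable is instantiated by a formula. We apply $(\ddagger)$ to the translation of that formula, replace equivalents by induction on the surrounding formula, and instantiate with the resulting label. Each inference costs polynomial size.

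Finally, we instantiate the translation of $A$ with labels $u_p$ such that $u_p:q\Leftrightarrow x:p$. Remark 3 gives $x:A$, and hence $x:A'$.

*Step 2: a proof $\pi$ of $x:A'$ in $\mathcal N(Kl)$ gives an extended Frege proof of $A$ of polynomially related size.* For each subformula $B$ in $\pi$ and $i\in\{0,1\}$, define a Boolean circuit $B^i$. Put $q^i=i$ and $p^i=p$ for the other variables. Let the translation commute with $\bot$ and $\supset$, and put
$$(\mathsf GB)^i=(\mathsf HB)^i=B^0\wedge B^1 .$$
With sharing, these circuits have total size linear in that of $\pi$.

Annotate $\pi$ in $(\mathbb Q,<)$, starting at the root. At $\forall I$, choose a counterexample if there is one. At $\mathsf GI$ or $\mathsf HI$, send the eigenlabel to a world $w$ that makes the hypothesis true, using different worlds for different applications. If the premise of that application is $y:B$, put $\kappa_w={\sim}B^1$. For all other worlds put $\kappa_w=0$.

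The *value* of an rwff is its truth value. The *value* of $u:B$, when $u$ denotes $w$, is the circuit
$$(\kappa_w\wedge B^1)\vee({\sim}\kappa_w\wedge B^0).$$
Expressed in these values, the correctness of each application is an instance of a tautology of bounded size:

- Values commute with $\bot$ and $\supset$, which covers the labeled propositional rules, $uf1$ and $uf2$.
- Applications involving only rwffs have constant values and are correct.
- In $mon$ on an lwff, either the equality is false or the two lwffs have the same value.
- The value of $u:\mathsf GB$ is equivalent to $B^0\wedge B^1$. This implies the value of any $y:B$, which covers $\mathsf GE$. It is equivalent to that value when $\kappa_w={\sim}B^1$, which covers $\mathsf GI$. The rules for $\mathsf H$ are treated alike.

Name all gates by extension variables, and follow the induction in Lemma 5(3). For each node, we derive in polynomial size that the values of its open leaves imply its value. Discharged leaves have the same circuits as their hypotheses, by Lemma 5(1).

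The value of the root is equivalent to $A$ by a short proof, since $A^0=A^1=A$ and the circuits $(\mathsf Fq)^i$ and $(\mathsf F{\sim}q)^i$ evaluate to $1$. The two steps together prove the theorem. ∎

### A.3 Theorems of MTL

Let $W$ be $\mathbb Z$ or $\mathbb N$, as provided by the standard theory $T$. In the second case $\mathsf H$ is absent.

Suppose the elements of a cyclic group $\mathbb Z_Q$, which we call *states*, are colored. Let $h:W\to\mathbb Z_Q$ have image $D$. Suppose that each value in $D$ is taken arbitrarily far to the right and, if $W=\mathbb Z$, to the left. We evaluate tense formulas at states as follows:

- variables are evaluated by the colors, and $\bot,\supset$ as usual;
- $\mathsf XA$ holds at $v$ iff $A$ holds at $v+1$;
- $\mathsf GA$ and $\mathsf HA$ hold at $v$ iff $A$ holds at all states in $D$.

We declare $A$ true at a world $w$ iff it holds at the state $h(w)$. The *position* of an annotated application of $\mathsf XI$, $\mathsf XE$ or $ind$ is the world denoted by the label $x$ of that rule.

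**Lemma 14.** *This defines a reading on $W$. An application of $\mathsf XI$ or $\mathsf XE$ for $\mathsf XA$ at position $w$ is correct if $A$ has the same value at the states $h(w)+1$ and $h(w+1)$, provided that the eigenlabel of $\mathsf XI$ is sent to $w+1$.*

*Proof.* The future of every world is mapped onto $D$, and so is its past if $W=\mathbb Z$. This gives the clauses for $\mathsf G$ and $\mathsf H$. The stated condition says that $\mathsf XA$ is true at $w$ iff $A$ is true at $w+1$, which makes both rules correct. ∎

Now fix the colors, and evaluate formulas at states with respect to each member of a finite chain $D_0\subseteq D_1\subseteq\cdots$ of sets of states. Call $t$ a *jump* of $A$ if some subformula $\mathsf GB$ or $\mathsf HB$ of $A$ has different values for $D_t$ and $D_{t+1}$.

**Lemma 15.** *A formula with $m$ occurrences of $\mathsf G$ and $\mathsf H$ has at most $m^2$ jumps.*

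*Proof.* We use induction on the formula. If it does not begin with $\mathsf G$ or $\mathsf H$, its jumps are those of its immediate subformulas, and the bound follows. So consider $\mathsf GB$; the case of $\mathsf HB$ is identical.

If $B$ contains neither operator, it defines a fixed set $Z$ of states. Then $\mathsf GB$ says $D_t\subseteq Z$, and this changes value at most once.

Otherwise, let $B_1,\dots,B_k$ be the maximal subformula occurrences in $B$ that begin with $\mathsf G$ or $\mathsf H$. Let them contain $m_1\ge\dots\ge m_k\geq1$ such operators. Put $r=m_2+\dots+m_k$, so that $m=m_1+r+1$. The number $e$ of jumps of $B_2,\dots,B_k$ satisfies
$$e\ \le\ m_2^2+\dots+m_k^2\ \le\ \min(m_1r,\ r^2).$$

These jumps cut the range of $t$ into $e+1$ intervals. Fix an interval and a truth value for $B_1$. For all $t$ in the interval that give $B_1$ this value, $B$ defines the same set $Z$ of states. Among these $t$, the value of $D_t\subseteq Z$ changes at most once. Hence at most $2(e+1)$ jumps of $\mathsf GB$ are not jumps of any $B_i$. The total is at most
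$$m_1^2+3e+2\ \le\ m_1^2+2m_1r+r^2+2\ \le\ m^2 .\qquad∎$$

*Proof of Theorem 10(2).* Put $N=2^n$, and suppose that $\pi$ is a proof of size $s$ with $s^3<N$.

*The readings.* Take the states $0,\dots,2N-1$. At a state $v<N$, let $b_i$ be the $i$th binary digit of $v$, and let $c_i$ be true iff the $i$ lowest digits are all $1$. In particular, $c_0$ is true there. All other variables are false, and at states $v\ge N$ every variable is false. Then $S_n$ holds at all states except $N-1$.

For $0\le t\le N-2$ and a world $w$ with residue $v$ modulo $2N$, put
$$h_t(w)=\begin{cases}N&\text{if }t<v<N,\\ v&\text{otherwise.}\end{cases}$$
The images $D_t=[0,t]\cup[N,2N-1]$ form an increasing chain. Each contains $0$ and omits $N-1$, so each of the resulting readings falsifies $C_n$ at every world.

We check that the condition of Lemma 14 holds for every subformula $A$ in $\pi$ whenever $v\ne t$. If $v<t$ or $v\ge N$, then $h_t(w)+1=h_t(w+1)$. If $t<v<N$, the two states are $N+1$ and $N$. The nesting depth of $\mathsf X$ in $A$ is at most $s-1\le N-2$. All states from $N$ to $2N-1$ have the same color, and the values of $\mathsf G$- and $\mathsf H$-formulas do not depend on the state. Hence $A$ has the same value at $N$ and $N+1$.

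*An interval without jumps.* By Lemma 15, the formulas in $\pi$ have at most $s^2$ jumps in total. These cut the $N-1$ values of $t$ into at most $s^2+1$ intervals. Since
$$(s-1)(s^2+1)\ \le\ s^3-1\ <\ N-1,$$
some interval $J$ has at least $s$ elements. Each subformula in $\pi$ defines the same set of states for all $t\in J$. Let $t_0=\min J$.

*One annotation for all of $J$.* Start with any interpretation at the root. At $\forall I$, choose a counterexample if there is one. At $\mathsf XI$, choose the successor of the position.

If a conclusion $u:\mathsf GB$ of $\mathsf GI$ is false for $t_0$, some state $v\in D_{t_0}$ falsifies $B$. Send the eigenlabel to a world of residue $v$ that is later than the world denoted by $u$. Every $h_t$ with $t\in J$ maps this world to $v$, so it is a counterexample for all of them. If the conclusion is true for $t_0$, it is true for all $t\in J$. We treat $\mathsf HI$ symmetrically.

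*Conclusion.* There are fewer than $s$ applications of $\mathsf XI$ and $\mathsf XE$, and their positions are now fixed. Choose $t\in J$ that is not the residue of any of these positions. In the reading for $t$, all applications are correct by Lemmas 5 and 14, and all instances of tautologies are true. So $x:C_n$ is true, a contradiction. ∎

*Proof of the remaining claims of Theorem 10.* Assume $x:\mathsf GS_n$, $x<y$ and $y:c_0$. It suffices to derive a contradiction. Immediate successors are provably unique, so $u\lhd v$ makes $u:\mathsf XA$ and $v:A$ interderivable in $O(1)$ steps.

In $\mathcal N_{\mathsf X}(T_0)$, name the next $2^n$ worlds after $y$ and distinguish all values of the bits at $y$. In each case, following the counter leads to a world where $c_n$ holds, contrary to $S_n$.

In the mixed system, write $R(u)$ for $x<u\sqcap u:c_0$. For $0\le k\le n$, let $L_k$ be
$$\forall u.\ R(u)\sqsupset\exists v.\ \Big(R(v)\ \sqcap\ v:c_k\ \sqcap\ \mathop{\sqcap}\limits_{k\le i<n}(v:b_i\Leftrightarrow u:b_i)\Big).$$
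We prove $L_0$ by taking $v=u$. To derive $L_{k+1}$ from $L_k$, assume $R(u)$ and obtain $v$ from $L_k$. We distinguish two cases.

- If $v:b_k$, then $v:c_{k+1}$, and $v$ is the required witness.
- Otherwise, all $c_i$ with $i>k$ are false at $v$. The successor $v'$ of $v$ therefore satisfies $R(v')$ and $v':b_k$, and has the same bits above $k$. Apply $L_k$ to $v'$. The resulting world satisfies $R$, $c_k$ and $b_k$, hence $c_{k+1}$, and has the required higher bits.

Each of these $n$ derivations has polynomial size, and each $L_k$ is introduced once, as a lemma. Applying $L_n$ to $y$ gives a world after $x$ where $c_n$ holds, contrary to $S_n$. ∎

### A.4 The induction rule

*Proof of Theorem 11.* In $\mathcal N_{\mathsf X}(T_0)$, unfold $d_n(x,y)$ into a chain of $2^n$ successor steps, and propagate $p$ along it two steps at a time. This refutes $P_n$.

For (1), we use the mixed lemmas
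$$\forall u.\forall v.\ \big(z<u\ \sqcap\ u:p\ \sqcap\ d_k(u,v)\big)\sqsupset\big(z<v\ \sqcap\ v:p\big)\qquad(1\le k\le n).$$
The first follows by $\mathsf GE$, $\mathsf XE$ and transitivity. Each later one follows by naming the midpoint and applying its predecessor twice, which takes $O(1)$ nodes of size $O(k)$. The last lemma refutes $P_n$, and the total size is $O(n^2)$.

For (2), take the states $\mathbb Z_2$, with $p$ true only at $1$. For $1\le t\le2^n$, put
$$h_t(w)=\begin{cases}w\bmod 2&\text{if }w\le t,\\ (w+1)\bmod2&\text{if }w>t.\end{cases}$$
Every $h_t$ has image $\mathbb Z_2$, so the value of a formula at a state does not depend on $t$.

Given a refutation, send $z,x,y$ to $0,\,1,\,2^n+1$ at its root. All members of $P_n$ are then true for every $t$. Continue the annotation upwards:

- At $\forall I$, choose a counterexample if there is one.
- At $\mathsf GI$ ($\mathsf HI$) with a false conclusion, choose a counterexample greater than $2^n$ (less than $1$). There $h_t$ does not depend on $t$.
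- At $\mathsf XI$ with position $w$, choose $w+1$.
- At $ind$ with position $w$, send $x'$ to $w$ and $x''$ to $w+1$ in the third premise.

This annotation does not depend on $t$. If the refutation has fewer than $2^n$ applications of $\mathsf XI$, $\mathsf XE$ and $ind$, choose $t$ different from all their positions. Each position $w$ then satisfies $h_t(w+1)=h_t(w)+1$, so the $\mathsf X$-rules are correct by Lemma 14.

Consider an application of $ind$ whose conclusion is false. If its first premise is false, it is correct. Otherwise $A$ holds at exactly one of the two states, namely $h_t(w)$. The three hypotheses are then true and the premise $x'':A$ is false, so the application is again correct.

By Lemma 5, the root $\emptyset$ is true, a contradiction. ∎
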